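\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pv}{\operatorname{p.v.}\!}
\newcommand{\dn}{d_{\mathrm{nl}}}
\newcommand{\dl}{d_{\mathrm{lin}}}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\par\noindent\textit{#1.}\ }{\qed\par}

\begin{document}
\begin{frontmatter}

\title{Exact Limits on Passive Series Compensation for Negative Imaginary Constant-Field Synchronous Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Series compensation raises the capacity of existing lines but exposes synchronous machines to subsynchronous resonance. We determine how much compensation a linear passive device can provide while the machine remains negative imaginary from shaft torque to rotor angle. The machine has a round rotor, constant field current, viscous damping and no damper windings. It reaches a balanced network through a fixed series inductance, and all stator and network transients are retained. We find in closed form the exact set of line-frequency admittances compatible with the nonlinear negative imaginary property, and the exact set compatible with nonnegative small-signal damping at every frequency. The bounds hold for networks of any order. Each lossy admittance within them is realized by a finite network, provided the stator and line resistance is small enough. In the low-loss limit, the nonlinear property needs exactly twice the damping of the small-signal property. Finally, the nonlinear limit is shown to be the exact limit for global synchronization under all inertias and a class of passive torque controllers that includes PI control.
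\end{abstract}

\end{frontmatter}

\section{Introduction}

Renewable generation is often built far from the load, and series compensation is a standard way of carrying the additional power over existing lines. Its known hazard is subsynchronous resonance, in which the compensated line feeds energy into the torsional modes of a generator shaft \citep{anderson1990}. The classical test asks that mechanical plus electrical damping be positive \citep{kilgore1977,canay1982,harnefors2011}. When it is imposed at every frequency, so as to cover every shaft, this test is the negative imaginary (NI) inequality from torque to rotor angle. Blocking filters, damping filters, phase-imbalanced compensators and converters have all been proposed as countermeasures, and they are normally assessed one design at a time. This leaves open how much compensation the best possible passive device could give.

Recent work has brought dissipativity to nonlinear machine models with stator dynamics. In particular, \citet{krp2026a} study a machine connected through a line to a resistive load and a current source. They establish passivity at the electrical port and a nonlinear negative imaginary (NNI) property whose input is the terminal power divided by the speed, and they close the mechanical port with a PI controller. Their later papers enforce passivity by state feedback \citep{krp2026b,krp2026c}. For the same machine on an infinite bus, \citet{barabanov2017} and \citet{natarajan2018} give sufficient conditions for almost global stability. These results concern a given resistive--inductive connection. We start from the two-port view of \citet{krp2026a}, but take the shaft torque as the input and let the electrical port be terminated by any linear passive network.

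We consider a round-rotor machine with constant field current, no damper windings and damping coefficient $D>0$. A fixed inductance $L$ separates it from a balanced network. Let $g-jB$, with $g>0$, be the line-frequency admittance seen from its internal voltage, in per unit. Compensation means making $B$ larger than $1/L$.

First, we prove that some passive network with this admittance makes the machine NNI if and only if $B<\beta(g,D)$, for an explicit function $\beta$. For RLC networks and $g\to0$, the limit is
\[
\beta(0,D)=\frac{2D}{\pi}\ln\frac{1+a}{2a},\qquad a-1-\ln a=\frac{\pi}{2DL},
\]
with $0<a<1$. Second, we prove that the small-signal damping can be made nonnegative at all frequencies if and only if $B<\beta(0,2D)$. In both results the stator and line resistance is counted as part of the network. The bounds therefore hold for every resistance, whereas the constructions need it to be sufficiently small. Third, we interpret the limits in closed loop. Below the first, a single network gives global synchronization for every inertia and every passive controller with integral action and radially unbounded storage. At or above it, every network lets a sufficiently heavy rotor under a suitable constant torque slip poles forever. At or above the second, any equilibrium is destabilized by some elastic shaft and integral gain.

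These are limits of the type introduced by \citet{bode1945} and \citet{fano1950} for broadband matching; see \citet{bernland2011} for general sum rules of passive systems. In related recent work, \citet{peng2026a} examine the conflict between passivity index and passive bandwidth, and \citet{peng2026b} derive performance limits for synchronization recovery. To our knowledge, no exact limit on compensation over all passive networks has been given before, even for the linearized machine. Our proofs use Bode's resistance integral, the comparison argument of the bathtub principle \citep[Theorem~1.14]{lieb2001}, and the positive real lemma, whose use for pendulum-like systems is classical \citep{leonov1996}.

Section~\ref{sec:prelim} fixes the dissipativity notions, and Section~\ref{sec:model} describes the machine and the network classes. Section~\ref{sec:main} proves the two limits and treats the interconnection with passive controllers. Section~\ref{sec:conclusion} discusses what remains open.

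\section{Preliminaries}\label{sec:prelim}

We use dissipativity in the sense of \citet{willems1972}. Consider a system with scalar input and output,
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad y=\ell(x,u),
\end{equation}
where $f$ and $\ell$ are locally Lipschitz. A storage function is a continuously differentiable function $V\ge0$ on the whole state space.

\begin{definition}
The system \eqref{eq:sys} is passive if some storage function satisfies $\dot V\le uy$ along all trajectories.
\end{definition}

A linear NI system has a transfer function $\Phi$ with $\im\Phi(j\nu)\le0$ at every $\nu>0$ that is not a pole \citep{petersen2010}. We call this the NI frequency inequality. The nonlinear notion below follows \citet{ghallab2025} and \citet{shi2023}, with a constant input bias allowed.

\begin{definition}\label{def:nni}
Suppose that $\ell$ is smooth and independent of $u$. The system \eqref{eq:sys} is NNI if there are a storage function $V$ and constants $u_0\in\R$ and $\varepsilon\ge0$ such that
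\begin{equation}\label{eq:nni}
\dot V\le(u-u_0)\dot y-\varepsilon\dot y^2
\end{equation}
along all trajectories. It is output strictly NNI if $\varepsilon$ can be chosen positive.
\end{definition}

Balanced three-phase devices are described by scalar transfer functions, possibly with complex coefficients.

\begin{definition}
A rational function $Z$ with complex coefficients is passive if it is analytic with $\re Z(s)\ge0$ for $\re s>0$.
\end{definition}

We use two standard facts. The reciprocal of a nonzero passive function is passive. Also, every passive rational function has the form
\begin{equation}\label{eq:extract}
Z(s)=L_0s+Z_0(s),
\end{equation}
where $L_0\ge0$ and $Z_0$ is proper and passive. The next statement is the positive real lemma \citep{anderson1973}, applied to the real and imaginary parts of a complex system.

\begin{lemma}\label{lem:kyp}
Let $H(s)=d+q^*(sI-A)^{-1}p$ be a minimal complex realization with $A$ Hurwitz and $\re H(j\nu)\ge0$ for all $\nu\in\R$. Then there is a positive definite real quadratic form $W$ such that
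\[
\tfrac{d}{dt}W(\xi)\le\re\big[\bar w\,(q^*\xi+dw)\big]
\]
whenever $\dot\xi=A\xi+pw$.
\end{lemma}

\section{Model of a Synchronous Machine Connected to a Passive Network}\label{sec:model}

The machine is that of \citet{krp2026a}. Our assumptions are:
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item the rotor is round and carries a constant field current, with no damper windings or saturation;
\item the inertia $J$ and the damping coefficient $D$, which includes any instantaneous droop, are positive;
\item the stator and line form a series inductance $L>0$, beyond which lies a balanced linear time-invariant network with sources at the synchronous frequency.
\end{enumerate}

We use complex space vectors, in units where the synchronous speed $\omega^s$ and the back-EMF constant $b$ equal one. The product $DL$ below corresponds to $D\omega^sL/b^2$ in physical units. With rotor angle $\theta$ and speed $\omega=\dot\theta$, the equations are
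\begin{equation}\label{eq:stationary}
\begin{aligned}
J\dot\omega&=T_m-D\omega-\im(e^{-j\theta}i),\\
L\tfrac{d}{dt}i+Z(\tfrac{d}{dt})\,i&=j\omega e^{j\theta}-v_0e^{jt}.
\end{aligned}
\end{equation}
Here $T_m$ is the shaft torque and $v_0\in\C$ is the open-circuit voltage of the network. The impedance $Z$ comprises the stator and line resistance, the series compensator, and everything at the remote bus. The circuit of \citet{krp2026a} is the case $Z=R_s+R_l+R_L$, with $v_0$ equal to $R_L$ times the source current.

\begin{definition}
The class $\Y_1$ consists of the admittances
\[
Y(s)=\frac{1}{sL+Z(s)}
\]
for which $Z$ is passive and $Y$ has no pole on the imaginary axis. The class $\Y_2$ consists of those with real coefficients.
\end{definition}

The pole condition is automatic when the stator has resistance. The class $\Y_2$ describes RLC networks \citep{bott1949}. The class $\Y_1$ also contains nonreciprocal devices, such as a converter that emulates a constant negative reactance in the $dq$-frame.

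Throughout, $\kappa\in\{1,2\}$ indexes the class, and we write
\begin{gather*}
Y(j)=g-jB,\qquad G(\omega)=\re Y(j\omega),\\
S_1=\R,\qquad S_2=(0,\infty),\qquad \phi(\omega)=\frac{1}{1-\omega^\kappa}.
\end{gather*}

\begin{lemma}\label{lem:int}
Every $Y\in\Y_\kappa$ is stable and strictly proper, and $G$ is nonnegative with finitely many zeros. Moreover,
\begin{align}
m&:=\frac{\kappa}{\pi}\int_{S_\kappa}G\,d\omega\le\frac1L,\label{eq:mass}\\
B&=\frac{\kappa}{\pi}\,\pv\int_{S_\kappa}\phi\,G\,d\omega.\label{eq:B}
\end{align}
\end{lemma}

\begin{proof}
Since $sL+Z(s)$ has positive real part for $\re s>0$, the function $Y$ is passive, and it is stable by the pole condition. By \eqref{eq:extract}, $sY(s)\to1/(L+L_0)$ as $s\to\infty$. Hence $G(\omega)=O(\omega^{-2})$, and Cauchy's formula gives
\begin{equation}\label{eq:cauchy}
Y(s)=\frac1\pi\int_\R\frac{G(\omega)}{s-j\omega}\,d\omega,\qquad\re s>0.
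\end{equation}
Letting $s\to+\infty$ yields $\frac1\pi\int_\R G=1/(L+L_0)$, so the rational function $G$ is not identically zero. Letting $s\to j$ yields \eqref{eq:B} with $\kappa=1$. For $\kappa=2$ the function $G$ is even, and both integrals fold onto $(0,\infty)$.
\end{proof}

Take a minimal realization $Y(s)=q^*(sI-A)^{-1}p$, and set
\[
\delta=\theta-t,\quad z=e^{j\delta},\quad A_1=A-jI,\quad i_0=Y(j)v_0 .
\]
We subtract from the network state its steady response to the source and pass to the synchronous frame. Then \eqref{eq:stationary} becomes
\begin{equation}\label{eq:model}
\begin{aligned}
\dot\delta&=\omega-1,\\
J\dot\omega&=T_m-D\omega-\im(\bar z\,q^*x)-U'(\delta),\\
\dot x&=A_1x+j\omega z\,p,
\end{aligned}
\end{equation}
where $U(\delta)=|i_0|-\re(\bar z i_0)$ takes values in $[0,2|i_0|]$. The input is $T_m$ and the output is $\delta\in\R$.

Now put $\xi=x+jA_1^{-1}p\,z$, $p_1=A_1^{-1}Ap$ and $T_0=D+g$. Since $j\omega z=\dot z+jz$ and $q^*x=q^*\xi+jY(j)z$, the model is equivalent to
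\begin{equation}\label{eq:swing}
\begin{gathered}
J\ddot\delta+D\dot\delta+U'(\delta)+\im(\bar z\,q^*\xi)=T_m-T_0,\\
\dot\xi=A_1\xi+p_1\dot z .
\end{gathered}
\end{equation}
The transfer function from $\dot z$ to $q^*\xi$ is
\begin{equation}\label{eq:N}
N(s)=\frac{(s+j)Y(s+j)-jY(j)}{s}.
\end{equation}
Its realization $(A_1,p_1,q^*)$ is minimal, because $A_1^{-1}A$ is invertible and commutes with $A_1$.

\begin{remark}
Discarding $\xi$ in \eqref{eq:swing} leaves the classical swing equation with peak synchronizing torque $|v_0|\,|g-jB|$. For a given voltage and small losses, $B$ therefore measures the transfer capacity. For constant $Z$, \eqref{eq:swing} is a form of the exact swing equation of \citet{natarajan2018}.
\end{remark}

\section{Main results}\label{sec:main}

We begin by expressing the nonlinear and the small-signal NI properties through the conductance $G$. We then optimize over all networks, and finally close the mechanical port.

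Let $h(\omega)=\omega G(\omega)$, which is the mean electrical torque at a constant asynchronous speed $\omega$. Define
\begin{equation}\label{eq:De}
D_e(\nu)=\frac{h(1+\nu)-h(1-\nu)}{2\nu}
\end{equation}
and
\[
\dn=\sup_{\omega\ne1}\frac{h(1)-h(\omega)}{\omega-1},\qquad
\dl=\sup_{\nu>0}\big(-D_e(\nu)\big).
\]
Both suprema are convex and positively homogeneous in $h$. Adding a function $\Delta$ to $h$ changes each by at most $\sup|\Delta'|$. Formula \eqref{eq:De} is the classical electrical damping \citep{kilgore1977}, and part (b) below is included for completeness.

\begin{theorem}\label{thm:crit}
Consider \eqref{eq:model} with $Y\in\Y_1$.

(a) The system is NNI if and only if $D\ge\dn$, and output strictly NNI if and only if $D>\dn$. The bias is necessarily $u_0=T_0$.

(b) At any equilibrium, the linearized transfer function from $T_m$ to $\delta$ is $1/(sM(s))$, where $\re M(j\nu)=D+D_e(\nu)$. It satisfies the NI frequency inequality if and only if $D\ge\dl$.
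\end{theorem}

\begin{proof}
(a) Suppose that \eqref{eq:nni} holds, and let
\begin{equation}\label{eq:X}
X(\omega)=j\omega(j\omega I-A)^{-1}p .
\end{equation}
For constant $\omega\ne1$, the functions $\delta=(\omega-1)t$ and $x=X(\omega)z$ solve \eqref{eq:model} with $T_m=D\omega+h(\omega)+U'(\delta)$. Average \eqref{eq:nni} along this solution. Since $V\ge0$ and $U'$ has mean zero,
\[
(\omega-1)\big(D\omega+h(\omega)-u_0\big)\ge\varepsilon(\omega-1)^2 .
\]
Letting $\omega\to1$ from both sides gives $u_0=T_0$. Division by $(\omega-1)^2$ then gives $D-\varepsilon\ge\dn$.

Conversely, \eqref{eq:N} shows that
\begin{equation}\label{eq:ReN}
\re N(j\nu)=\frac{h(1+\nu)-h(1)}{\nu}\ge-\dn .
\end{equation}
Apply Lemma~\ref{lem:kyp} to $\dn+N$ with $w=\dot z=j\dot\delta z$. Because $|z|=1$, it yields
\[
\dot W\le\dot\delta\,\im(\bar z\,q^*\xi)+\dn\,\dot\delta^2 .
\]
By \eqref{eq:swing}, the function $V=\frac12J\dot\delta^2+U(\delta)+W(\xi)$ satisfies
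\begin{equation}\label{eq:Vdot}
\dot V\le(T_m-T_0)\dot\delta-(D-\dn)\dot\delta^2 .
\end{equation}

(b) At an equilibrium with angle $\delta^s$ we have $\xi=0$. Write $\xi=je^{j\delta^s}\hat\xi$. To first order, $\hat\xi$ obeys $\frac{d}{dt}\hat\xi=A_1\hat\xi+p_1\dot\delta$, and $\im(\bar zq^*\xi)=\re(q^*\hat\xi)$. Hence
\[
M(s)=Js+D+\frac{U''(\delta^s)}{s}+\frac{N(s)+\overline{N(\bar s)}}{2}.
\]
The formula for $\re M(j\nu)$ follows from \eqref{eq:ReN}. Finally, $\im[1/(j\nu M)]=-\re M/(\nu|M|^2)$.
\end{proof}

The next lemma turns conductance curves into finite networks. Let $d$ stand for either $\dn$ or $\dl$. A \emph{profile} is a nonzero, nonnegative, compactly supported function $G\in C^1(\R)$, even if $\kappa=2$, with $m\le1/L$ and $d\le D$. Here $g=G(1)$, and $m$ and $B$ are defined by the integrals in \eqref{eq:mass} and \eqref{eq:B}.

\begin{lemma}\label{lem:real}
Let $\mathcal O\subset\R^2$ be an open set, each point of which is a limit of pairs $(g,B)$ of profiles. Then, for every $(g,B)\in\mathcal O$, there are $Y\in\Y_\kappa$ and $R>0$ such that $Y(j)=g-jB$, $d<D$, and $Z-R$ is passive.
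\end{lemma}

\begin{proof}
Let $\mathcal C$ be the set of finite sums
\[
Y(s)=\sum_l\frac{r_l}{s+\epsilon_l-j\tau_l},\qquad r_l,\epsilon_l>0,\quad\tau_l\in\R,
\]
with $m=\sum_lr_l\le1/L$ and $d<D$, and with real coefficients if $\kappa=2$. This set is convex. For $Y\in\mathcal C$ and $\epsilon=\min_l\epsilon_l$, the function $Y(s-\epsilon)$ is passive. By \eqref{eq:extract}, $1/Y(s-\epsilon)=s/m+Z_0(s)$ with $Z_0$ passive. Therefore
\[
Z(s)=\frac1{Y(s)}-sL=\Big(\frac1m-L\Big)s+\frac{\epsilon}{m}+Z_0(s+\epsilon).
\]
Thus $Y\in\Y_\kappa$, and $Z-R$ is passive for $R=\epsilon/m$.

We claim that the pair $(g,B)$ of any profile $G$ is a limit of pairs from $\mathcal C$. After multiplying $G$ by a constant slightly less than one, we may assume $m<1/L$ and $d<D$. Define
\[
Y_\epsilon(s)=\frac1\pi\int_\R\frac{G(\tau)}{s+\epsilon-j\tau}\,d\tau .
\]
By the Plemelj formula, $Y_\epsilon(j)\to g-jB$ as $\epsilon\to0$. Put $P_\epsilon(\tau)=\epsilon/(\pi(\tau^2+\epsilon^2))$ and $Q_\epsilon(\tau)=\tau P_\epsilon(\tau)$. The conductance of $Y_\epsilon$ is $P_\epsilon*G$, so its torque curve $h_\epsilon$ satisfies
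\[
h_\epsilon'=P_\epsilon*h'+Q_\epsilon*G' .
\]
The first term tends to $h'$ uniformly on $\R$. The second tends to zero uniformly, because $\|Q_\epsilon\|_{L^2}^2=\epsilon/(2\pi)$. Hence $d<D$ holds for $Y_\epsilon$ when $\epsilon$ is small.

Fix such an $\epsilon$, and replace the integral by Riemann sums on grids symmetric about zero. The values $Y(j)$ and $m$ converge. The derivatives of the torque curves converge uniformly on $\R$, since the kernel
\[
\partial_\omega\big[\omega P_\epsilon(\omega-\tau)\big]
=Q_\epsilon'(\omega-\tau)+\tau P_\epsilon'(\omega-\tau)
\]
is bounded and Lipschitz in $\tau$ on bounded intervals, uniformly in $\omega$. Sufficiently fine sums therefore belong to $\mathcal C$, which proves the claim.

The pairs $(g,B)$ arising from $\mathcal C$ thus form a convex set whose closure contains $\mathcal O$. A convex subset of $\R^2$ contains the interior of its closure, so this set contains $\mathcal O$.
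\end{proof}

We now define the limit. Given $g\ge0$, let $c=1+g/D$, and let $a$ be the unique solution in $(0,c)$ of
\begin{equation}\label{eq:a}
c\ln\frac ca-c+a=\frac{\pi}{\kappa DL}.
\end{equation}
It exists because the left side decreases from $\infty$ to $0$ on this interval. If $a\ge1$, set $\beta_\kappa(g,D)=-\infty$. If $a<1$, set
\begin{equation}\label{eq:beta}
\beta_\kappa(g,D)=\frac{\kappa D}{\pi}\,\pv\int_a^c\frac{c-\omega}{\omega(1-\omega^\kappa)}\,d\omega .
\end{equation}
Partial fractions give
\begin{equation}\label{eq:closed}
\begin{aligned}
\beta_1&=\frac D\pi\Big[c\ln\frac ca+(c-1)\ln\frac{1-a}{c-1}\Big],\\
\beta_2&=\frac D\pi\Big[2c\ln\frac ca+(c-1)\ln\frac{1-a}{c-1}\\
&\qquad\qquad-(c+1)\ln\frac{1+c}{1+a}\Big],
\end{aligned}
\end{equation}
where the term containing $c-1$ is read as zero when $g=0$.

\begin{theorem}\label{thm:nl}
Let $g>0$ and $B\in\R$. For any $J$ and $v_0$, the following are equivalent:
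\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item some $Y\in\Y_\kappa$ with $Y(j)=g-jB$ makes \eqref{eq:model} NNI;
\item $B<\beta_\kappa(g,D)$;
\item some $Y\in\Y_\kappa$ with $Y(j)=g-jB$ makes \eqref{eq:model} output strictly NNI and has $Z-R$ passive for some $R>0$.
\end{enumerate}
\end{theorem}

The network in (iii) can absorb any stator and line resistance up to $R$.

\begin{proof}
Clearly (iii) implies (i). Since $h(1)=g$, the condition $D\ge\dn$ reads
\begin{equation}\label{eq:sector}
\begin{aligned}
\omega G(\omega)&\le D(c-\omega)\quad\text{for }\omega<1,\\
\omega G(\omega)&\ge D(c-\omega)\quad\text{for }\omega>1.
\end{aligned}
\end{equation}
For $0<\alpha<c$, let $G_\alpha$ equal $D(c-\omega)/\omega$ on $[\alpha,c]$ and zero elsewhere in $S_\kappa$. Equation \eqref{eq:a} says that $\frac\kappa\pi\int_{S_\kappa}G_a=1/L$.

Assume (i), so that \eqref{eq:sector} holds by Theorem~\ref{thm:crit}. If $a\ge1$, then $G\ge G_a$ on $S_\kappa$, with strict inequality almost everywhere outside $[a,c]$. This contradicts \eqref{eq:mass}, so $a<1$. Put $\lambda=\phi(a)>1$. On $(a,1)$ we have $\phi>\lambda$ and $G\le G_a$. On $S_\kappa\setminus[a,1]$ we have $\phi<\lambda$ and $G\ge G_a$, again strictly almost everywhere outside $[a,c]$. Consequently,
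\[
\begin{aligned}
0&>\frac\kappa\pi\int_{S_\kappa}(\phi-\lambda)(G-G_a)\,d\omega\\
&=B-\beta_\kappa(g,D)+\lambda\Big(\frac1L-m\Big).
\end{aligned}
\]
The last term is nonnegative by \eqref{eq:mass}, which proves (ii).

Assume (ii), so that $a<1$. For $a<\alpha<1$, the function $G_\alpha$, extended evenly if $\kappa=2$, satisfies \eqref{eq:sector}, $G_\alpha(1)=g$ and $m<1/L$. Its susceptance \eqref{eq:B} is continuous in $\alpha$ and tends to $\beta_\kappa(g,D)$ as $\alpha\to a$. As $\alpha\to1$, it equals $\frac g\pi\ln(1-\alpha)+O(1)$ and tends to $-\infty$. Some $\alpha$ therefore gives exactly $B$.

Make this $G_\alpha$ continuously differentiable by lowering it near $\alpha$ and raising it near $c$. This preserves \eqref{eq:sector} and $G(1)=g$, and it changes $m$ and $B$ as little as we please. Thus $(g,B)$ is a limit of pairs of profiles for $d=\dn$. The set $\{g>0,\ B<\beta_\kappa(g,D)\}$ is open by \eqref{eq:a} and \eqref{eq:closed}. Lemma~\ref{lem:real} and Theorem~\ref{thm:crit} now give (iii).
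\end{proof}

The extremal conductance $G_a$ has a simple meaning. It spends the whole resistance integral \eqref{eq:mass} on making the total torque--speed curve $D\omega+h(\omega)$ flat over the band $[a,c]$. The requirement $a<1$ is also a sharp bound on the load conductance, namely
\[
(D+g)\ln(1+g/D)-g<\frac{\pi}{\kappa L}.
\]

The small-signal problem is different, because conductance above the synchronous frequency can cancel the negative damping caused by conductance below it. The next theorem shows that this cancellation never raises the limit.

\begin{theorem}\label{thm:lin}
(a) For every $Y\in\Y_\kappa$ and $0\le\alpha<1$, with $\lambda=\phi(\alpha)$,
\begin{equation}\label{eq:waterbed}
B<\frac\lambda L-\frac{2\kappa}{\pi}\int_\alpha^1\big(\phi(\omega)-\lambda\big)\frac{1-\omega}{\omega}\,D_e(1-\omega)\,d\omega .
\end{equation}

(b) If $Y\in\Y_\kappa$ has $B\ge\beta_\kappa(0,2D)$, then $D+D_e(\nu)<0$ for some $\nu\in(0,1)$.

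(c) If $g>0$ and $B<\beta_\kappa(0,2D)$, then some $Y\in\Y_\kappa$ has $Y(j)=g-jB$, $\dl<D$, and $Z-R$ passive for some $R>0$.
\end{theorem}

\begin{proof}
(a) For $0<\nu<1$, direct calculation gives
\begin{equation}\label{eq:pair}
\frac{\phi(1-\nu)}{1-\nu}+\frac{\phi(1+\nu)}{1+\nu}=\frac{2\gamma_\kappa(\nu)}{1-\nu^2},
\end{equation}
where $\gamma_1=1$ and $\gamma_2(\nu)=3/(4-\nu^2)$. Let $\rho(\omega)=(\phi(\omega)-\lambda)/\omega$. Since $\gamma_\kappa\le1\le\lambda$,
\begin{equation}\label{eq:rho}
\rho(1-\nu)+\rho(1+\nu)=\frac{2(\gamma_\kappa(\nu)-\lambda)}{1-\nu^2}\le0 .
\end{equation}
By Lemma~\ref{lem:int}, $B-\lambda m=\frac\kappa\pi\pv\int_{S_\kappa}(\phi-\lambda)G\,d\omega$. The integrand is negative almost everywhere outside $(\alpha,2-\alpha)$. We discard that part, pair the points $1\pm\nu$, and use \eqref{eq:rho} with $h(1+\nu)\ge0$:
\[
\begin{aligned}
B-\lambda m&<\frac\kappa\pi\int_0^{1-\alpha}\big[(\rho h)(1-\nu)+(\rho h)(1+\nu)\big]d\nu\\
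&\le\frac\kappa\pi\int_0^{1-\alpha}\rho(1-\nu)\big[h(1-\nu)-h(1+\nu)\big]d\nu .
\end{aligned}
\]
The last bracket equals $-2\nu D_e(\nu)$, and $m\le1/L$. This gives \eqref{eq:waterbed}.

(b) Let $a$ be the solution of \eqref{eq:a} for the parameters $(0,2D)$. Then
\[
\frac{2\kappa D}{\pi}\int_a^1\frac{1-\omega}{\omega}\,d\omega=\frac1L .
\]
If $-D_e\le D$ on $(0,1)$, then \eqref{eq:waterbed} with $\alpha=a$ and \eqref{eq:beta} give $B<\lambda/L+\beta_\kappa(0,2D)-\lambda/L$, a contradiction.

(c) Keep the same $a$. Choose a $C^1$ function $h_-$, compactly supported in $(a,1)$ and satisfying $0\le h_-\le2D(1-\omega)$ there, such that $h_-/\omega$ has susceptance $B_->B$. This is possible by dominated convergence in \eqref{eq:beta}. The corresponding value of $m$ is less than $1/L$. Let $\chi\ge0$ be an even $C^1$ function supported in $[-1,1]$ with $\chi(0)=1$. For $\mu>0$ and small $\eta>0$, define on $S_\kappa$
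\[
h(\omega)=h_-(\omega)+g\,\chi\Big(\frac{\omega-1}{\eta}\Big)+\mu\,\chi\Big(\frac{\omega-1}{\eta}-2\Big).
\]
Put $G=h/\omega$, extended evenly if $\kappa=2$. Then $G(1)=g$. The second term is symmetric about $1$, the third is supported above $1$, and $h\le0$ for $\omega\le0$. Hence $h(1-\nu)-h(1+\nu)\le2D\nu$ for all $\nu>0$, that is, $\dl\le D$.

The last two terms add $O(\eta)$ to $m$, so $G$ is a profile for small $\eta$. By \eqref{eq:pair}, the second term adds $O(\eta)$ to the susceptance. Since $\phi(1+\nu)\sim-1/(\kappa\nu)$ as $\nu\to0$, the total susceptance tends to
\[
B_--\frac\mu\pi\int_1^3\frac{\chi(\tau-2)}{\tau}\,d\tau
\]
as $\eta\to0$. We choose $\mu$ to make this equal to $B$, and apply Lemma~\ref{lem:real} to the open set $\{g>0,\ B<\beta_\kappa(0,2D)\}$.
\end{proof}

With $\kappa=1$ and $\alpha=0$, part (a) states that every passive network obeys
\[
\int_0^1D_e(\nu)\,d\nu<-\frac\pi2\Big(B-\frac1L\Big).
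\]
A passive filter can therefore redistribute the negative subsynchronous damping created by compensation, but it cannot remove it.

For small $g$, the degree of compensation is $k=1-1/(BL)$, the fraction of the reactance that is cancelled.

\begin{corollary}\label{cor:two}
Let $0<k<1$ and $B=1/((1-k)L)$. There is a unique $D_*$ with $\beta_\kappa(0,D_*)=B$. Among networks in $\Y_\kappa$ with $Y(j)=g-jB$:

(a) the NNI property is attainable for all sufficiently small $g>0$ if $D>D_*$, and is unattainable for all sufficiently small $g>0$ if $D<D_*$;

(b) for every $g>0$, the NI frequency inequality is attainable if and only if $D>D_*/2$.
\end{corollary}

\begin{proof}
By \eqref{eq:a} and \eqref{eq:beta}, $L\beta_\kappa(0,D)$ is the mean of the increasing function $\phi$ over $(a,1)$ with weight $(1-\omega)/\omega$. As $D$ increases from $0$ to $\infty$, $a$ increases from $0$ to $1$, and this mean increases continuously and strictly from $1$ to $\infty$. By \eqref{eq:closed}, $\beta_\kappa(g,D)\to\beta_\kappa(0,D)$ as $g\to0$. The claims now follow from Theorems~\ref{thm:crit}--\ref{thm:lin}.
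\end{proof}

Table~\ref{tab:k} evaluates the limits. For RLC networks we also have
\[
\beta_2(0,D)-\frac1L=\frac{2D}{\pi}\int_a^1\frac{\omega\,d\omega}{1+\omega}<\frac{2(1-\ln2)}{\pi}D ,
\]
and the constant, approximately $0.195$, is approached as $DL\to0$.

\begin{table}[h]
\centering
\caption{Limiting degree of compensation $k$, in percent, as $g\to0$.}\label{tab:k}
\begin{tabular}{lcccccc}
\hline
$DL$ & 0.5 & 1 & 2 & 4 & 8 & 16\\
\hline
$\Y_2$, nonlinear & 8.9 & 16.2 & 26.8 & 39.5 & 52.1 & 63.3\\
$\Y_2$, small-signal & 16.2 & 26.8 & 39.5 & 52.1 & 63.3 & 72.6\\
$\Y_1$, nonlinear & 13.7 & 23.8 & 36.9 & 50.3 & 62.2 & 71.9\\
$\Y_1$, small-signal & 23.8 & 36.9 & 50.3 & 62.2 & 71.9 & 79.5\\
\hline
\end{tabular}
\end{table}

\begin{remark}
A plain series capacitor, $Z=R+kL/s$, has $h(\sqrt k)=\sqrt k/R$. It makes the machine NNI only if $D\ge(\sqrt k/R-g)/(1-\sqrt k)$. For $k=1/2$ and $R=L/50$ this requires $DL>120$, and the requirement diverges as $R\to0$. In the low-loss limit, a suitably designed RLC network achieves $k=1/2$ with $DL=8$.
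\end{remark}

\begin{remark}
The upper bound in Theorem~\ref{thm:nl} extends beyond assumption (iii) in two ways.

\emph{Unbalanced networks.} Let the network behind $L$ be passive, with a stable real $2\times2$ admittance $\mathbf Y$ seen from the internal voltage in stationary coordinates. Put $Y=v^*\mathbf Yv$ with $v=(1,-j)^\top/\sqrt2$. At constant speed $\omega\ne0,\pm1$, the mean electrical power is $\omega^2\re Y(j\omega)$. The averaging argument of Theorem~\ref{thm:crit} therefore still yields \eqref{eq:sector}, even for time-dependent storage functions. The function $Y$ is stable and passive with $\lim_{s\to\infty}sY(s)\le1/L$, so the conclusions of Lemma~\ref{lem:int} hold and $B<\beta_1(g,D)$. If the network is reciprocal, then $Y=\frac12\operatorname{tr}\mathbf Y$ has real coefficients and $B<\beta_2(g,D)$. This covers the phase-imbalance schemes of \citet{edris1990}.

\emph{Meshed networks with line charging.} Let $Y\in\Y_2$ arise from an uncompensated RLC network $Y_u$ by inserting RLC one-ports in series with any of its branches. At real $s=\sigma>0$ every element acts as a resistor, so $Y(\sigma)\le Y_u(\sigma)$ by Rayleigh's monotonicity law. Then \eqref{eq:cauchy} gives $\frac2\pi\int_0^cG\le(\sigma+c^2/\sigma)Y_u(\sigma)$. Since $\phi<0$ above $c$, the comparison in the proof can be made on $(0,c)$ alone. The bound thus holds with $1/L$ replaced by $(\sigma+c^2/\sigma)Y_u(\sigma)$, for any $\sigma>0$.
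\end{remark}

It remains to close the mechanical port. Consider
\begin{equation}\label{eq:ctrl}
T_m=\bar T-k_i\delta-y_c ,
\end{equation}
where $\bar T$ is constant and $y_c$ is the output of a passive system with input $\dot\delta$. This system is either static or has a radially unbounded storage function $V_c$. We call \eqref{eq:ctrl} \emph{admissible} if $k_i>0$, or if $k_i=0$ and $\bar T=T_0$.

The choice $y_c=k_p\dot\delta$ with $k_p\ge0$ is the PI controller of \citet{krp2026a}, with the initial integrator state absorbed in $\bar T$. A turbine of inertia $J_t$ on a shaft of stiffness $k_t$ is another such passive system. Its transfer function from $\dot\delta$ to $y_c$ is $k_ts/(s^2+k_t/J_t)$.

\begin{theorem}\label{thm:loop}
Let $g>0$ and $B\in\R$, and consider the networks $Y\in\Y_\kappa$ with $Y(j)=g-jB$.

(a) If $B<\beta_\kappa(g,D)$, one of them has the following property. For every $J$, $v_0$ and admissible controller, all solutions satisfy $\omega\to1$ and $\xi\to0$. Under PI control with $k_i>0$, every solution converges to an equilibrium.

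(b) If $B\ge\beta_\kappa(g,D)$, none of them has this property. For each such network, each $v_0$ and all sufficiently large $J$, the system with $T_m\equiv T_0$ has a solution with $\inf_{t\ge0}|\omega(t)-1|>0$.

(c) If $B\ge\beta_\kappa(0,2D)$, fix any such network, any $J$ and $v_0$, and any equilibrium of \eqref{eq:model}. Then there are $\bar T$ and $k_i,k_t,J_t>0$ for which the turbine and integral controller preserve this equilibrium and give its linearization an eigenvalue $\sigma+j\nu$ with $\sigma>0$ and $0<\nu<1$.
\end{theorem}

\begin{proof}
(a) Take the network of Theorem~\ref{thm:nl}(iii). It has $\dn<D$, a condition independent of $J$ and $v_0$. With $V$ from \eqref{eq:Vdot}, let
\[
V_t=V+V_c+\tfrac12k_i\delta^2-(\bar T-T_0)\delta ,
\]
where $V_c=0$ for a static controller. This function is bounded below, and $\dot V_t\le-(D-\dn)\dot\delta^2$. Hence $\dot\delta$, $\xi$, $k_i\delta$ and the controller state are bounded, solutions exist for all $t\ge0$, and $\dot\delta\in L^2$. By \eqref{eq:swing}, $\ddot\delta$ is bounded, so Barbalat's lemma gives $\dot\delta\to0$. Since $A_1$ is Hurwitz, $\xi\to0$.

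Under PI control with $k_i>0$, the limit set of a solution is compact, connected and invariant, and it lies in $\{\dot\delta=0,\ \xi=0\}$. Its points therefore satisfy $k_i\delta+U'(\delta)=\bar T-T_0$. This equation has finitely many roots, so the limit set is a single point.

(b) By Theorems~\ref{thm:crit} and~\ref{thm:nl}, the function
\[
\psi(\omega)=(\omega-1)\big(T_0-D\omega-h(\omega)\big)
\]
is positive at some $\omega_0\ne1$. Start from $\delta=0$, $\omega=\omega_0$ and $x=X(\omega_0)$, with $X$ from \eqref{eq:X}. The following estimates are uniform in $t\ge0$ and $J$. From
\[
\tfrac d{dt}(x-pz)=A_1(x-pz)+Ap\,z
\]
and $|z|=1$ we get $x=O(1)$. Since $D>0$, it follows that $\omega=O(1)$ and $\dot\omega=O(1/J)$. The error $\zeta=x-X(\omega)z$ satisfies $\dot\zeta=A_1\zeta-X'(\omega)\dot\omega z$ and $\zeta(0)=0$, so $\zeta=O(1/J)$. Therefore $E=\frac12J\dot\delta^2+U(\delta)$ obeys
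\[
\dot E=\psi(\omega)+O(1/J).
\]
As long as $E\ge E(0)$, we have $\dot\delta^2\ge(\omega_0-1)^2-4|i_0|/J$. For large $J$, $\dot\delta$ then keeps its sign and stays away from zero. If $E=E(0)$ at such a time, then $\omega=\omega_0+O(1/J)$, and so $\dot E>0$. Hence $E\ge E(0)$ for all $t\ge0$, which proves the claim.

(c) We use masses and springs as a worst-case environment, following \citet{colgate1988}. By Theorems~\ref{thm:crit}(b) and~\ref{thm:lin}(b), $\re M(j\nu)<0$ for some $\nu\in(0,1)$. Let $s_0=\sigma+j\nu$ with $\sigma>0$. The numbers $1/s_0$ and $s_0/(s_0^2+4\nu^2)$ lie in the open right half-plane. As $\sigma\to0$, their arguments tend to $-\pi/2$ and $\pi/2$, whereas $-M(s_0)$ tends to a point of the open right half-plane. For small $\sigma$ there are thus $k_i,k_t>0$ with
\[
M(s_0)+\frac{k_i}{s_0}+\frac{k_ts_0}{s_0^2+4\nu^2}=0 .
\]
Set $J_t=k_t/(4\nu^2)$ and $\bar T=T_0+U'(\delta^s)+k_i\delta^s$, where $\delta^s$ is the equilibrium angle. The equilibrium is preserved, and the linearized closed loop has a nonzero solution proportional to $e^{s_0t}$.
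\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

For a constant-field round-rotor machine behind a fixed series inductance, passivity of the network and the NI property at the shaft together limit the line-frequency admittance. We found this limit exactly, for the nonlinear model and for its linearization, over balanced RLC networks and over all balanced linear passive networks. The nonlinear limit also decides whether some network gives global synchronization for all inertias and admissible controllers. In the low-loss limit it requires twice the damping suggested by small-signal analysis.

The limits concern protection against every shaft. A design for known torsional frequencies may exceed them, although it remains subject to \eqref{eq:waterbed}. If the designer may place shunt devices at the machine terminals, $L$ must be taken as the stator inductance alone. We have not determined the exact limit for a prescribed positive line resistance, nor the network order needed to approach the limit. The effect of field and damper winding dynamics is also open.

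\end{document}
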